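\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\MVR}{MVR}

\title{The Value of Random Prices under Budget Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A seller offers one object to one buyer whose valuation and budget are
private. Payments are nonnegative, and individual rationality and budget
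feasibility hold ex post. We ask what the seller gains if a lottery may
charge its winner a random price instead of a fixed one. A random price
tests the buyer's budget, as a cash bond does, but only up to her
valuation. For arbitrarily correlated valuations and budgets in $[1,H]$,
we show that the largest factor by which random prices raise optimal
revenue is
\[
  \ln\ln H-\ln\ln\ln H+o(1)\qquad\text{as }H\to\infty .
\]
For unrestricted cash bonds the factor is exactly $1+\ln H$. For bonds
capped at $\kappa$ times the valuation, with $1\le\kappa\le H^{o(1)}$, it
is $\Lambda(\kappa\ln H)+o(1)$, where $\Lambda$ is the Lambert function.
With unbounded support, random prices can turn a finite optimal revenue
into an infinite one. On the other hand, if valuation and budget are
affiliated, and in particular if they are independent, neither random
prices nor cash bonds raise revenue at all. Che and Gale obtained this
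conclusion for cash bonds, with interim constraints, under an additional
assumption of declining marginal revenue. We need no such assumption.
\end{abstract}

\section{Introduction}\label{S:intro}

A seller offers one object to a buyer who privately knows what it is worth
to her and how much she can pay. However the seller's lotteries turn out,
the buyer must not be charged more than her budget or more than her
valuation, and she must not be charged at all if she leaves empty-handed.
We ask whether the seller gains from randomizing the \emph{price} as well
as the allocation, and by how much.

Carbajal and Mu'alem \cite{CM} measure revenue gaps in this environment
against the class $\M$ of mechanisms in which each lottery consists of a
winning probability and a single price. They show that cash bonds, which
stop the buyer from overstating her budget, can outperform $\M$ by an
unbounded factor. A cash bond requires some institutional support, and in
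their example the buyer posts far more than the object is worth to her. A
random price requires only the randomization that the seller already uses.

Since both parties are risk neutral, one might expect only the mean of the
price to matter. But it is the highest possible price that determines who
can afford a lottery. By spreading a price out, the seller can reserve a
discount for buyers with high budgets. This device is known
\cite{BCMX,DDW}: a seller who occasionally charges the entire reported
budget has, in effect, a cash bond. Ex-post individual rationality forbids
that charge whenever the budget exceeds the valuation. A random price can
therefore certify a budget only up to the valuation of the type for whom it
is intended. In the example of \cite{CM} every budget exceeds every
valuation, so such a certificate is useless there. It is not clear from the
outset whether it is ever worth more than a constant factor.

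Section~\ref{S:setting} describes the model. We place the class $\N_{rp}$
of random-price mechanisms at the bottom of a scale of classes
$\N_\kappa$, in which the seller may ask for a bond of at most $\kappa$
times the reported valuation. The cash-bond class $\N_{cb}$ lies above all
of them. We compare each class with $\M$ through the \emph{maximal value of
relaxation} (MVR) of \cite{CM}, the largest ratio of optimal revenues over
a family of buyers.

Section~\ref{SS:gains} contains our main result
(Proposition~\ref{P:main}). Over all buyers with types in $[1,H]^2$, the
value of random prices is $\ln\ln H-\ln\ln\ln H+o(1)$. It is thus
unbounded, but exponentially smaller than the value $1+\ln H$ of cash bonds
(Proposition~\ref{P:cb}). More generally, when $\ln\kappa=o(\ln H)$ the
value of $\N_\kappa$ is $\Lambda(\kappa\ln H)+o(1)$, where $\Lambda(t)$ is
the solution of $\Lambda e^{\Lambda}=t$. The same formula gives the value
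of unrestricted cash bonds over buyers whose budgets are at most $\kappa$
times their valuations. With unbounded support, we exhibit a buyer who
yields revenue $1$ under fixed prices and infinite revenue under random
prices (Proposition~\ref{P:infinite}).

The rate comes from an entropy. The seller cuts the winning probability
into slices of sizes $m_1,m_2,\ldots$ and assigns each slice to its own
range of valuations. If budgets fall slightly as valuations rise within a
range, random prices let the seller charge each type in that range her full
valuation for the slice. Because the slice is thin, this remains affordable
while valuations grow by a factor of about $1/m_k$. The resulting gain is
about $\sum_k m_k\ln(1/m_k)$. Roughly $\ln H/\ln\ln H$ equal slices fit
into $[1,H]$, and our upper bound shows that no other buyer and mechanism
improve on this construction by more than $o(1)$.

Section~\ref{SS:no-gains} turns to positive dependence. If valuation and
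budget are affiliated, then cash bonds, and hence random prices, are worth
nothing (Proposition~\ref{P:affiliated}). It suffices that the budget
increases with the valuation in the hazard-rate order, and no regularity of
the revenue curves is needed. If the budget increases only in the sense of
first-order stochastic dominance, the value of random prices is again
unbounded (Proposition~\ref{P:fosd}).

\subsection*{Related Work}

Che and Gale \cite{CG} introduced the problem of selling to one buyer with
a private valuation and a private budget, and studied it with and without
cash bonds under interim constraints. They show that bonds do not help when
positive affiliation is combined with declining marginal revenue.
Proposition~\ref{P:affiliated} drops the second assumption, and its proof
also covers interim constraints. Devanur and Weinberg \cite{DW}
characterize optimal cash-bond mechanisms for general distributions.
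Chawla, Malec and Malekian \cite{CMM} study lottery menus under ex-post
individual rationality. The closest work is \cite{CM}, from which we take
the model and the performance measure. That paper suggests looking for
intermediate forms of budget verification. The classes $\N_\kappa$ are one
such form.

Bhattacharya, Conitzer, Munagala and Xia \cite{BCMX} deter over-reporting
by charging either the reported budget or nothing, and obtain individual
rationality in expectation. Daskalakis, Devanur and Weinberg \cite{DDW}
appeal to a similar device to justify ignoring upward budget deviations. We
know of no earlier estimate of what the device is worth when it must itself
respect ex-post individual rationality. Berzack, Oshman and Talgam-Cohen
\cite{BOT} consider buyers who refuse any risk of an ex-post loss but have
no budget cap, and find that Myerson-style auctions remain revenue optimal.
Infinite gaps between randomized and deterministic \emph{allocations} are
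known for several correlated goods \cite{BCKW,HN}. Our gap arises with one
good, between two classes that both allow random allocations.

Several of our tools have precedents. The menu in Lemma~\ref{L:menu} is an
ex-post version of the convex nonlinear prices of \cite{CG}. The lower
bounds use the standard equal-revenue distribution. The proof of
Proposition~\ref{P:affiliated} splits a distribution into monotone paths,
as in Haghpanah and Hartline \cite{HH} and Yang \cite{Yang}, and uses only
downward incentive constraints along each path, as in Moore \cite{Moore}
and \cite{Yang}. The additional difficulty here is that budgets bind. We
handle it by drawing the paths from suitably truncated conditional
distributions.

\section{Setting}\label{S:setting}

The seller has one object, which he does not value, and maximizes expected
revenue. The buyer's type $(v,w)\in\R_+^2$ consists of a valuation $v$ and
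a budget $w$. It is the realization of a random vector $(V,W)$ whose
distribution the seller knows. As in \cite{CM}, we call this random vector
a \emph{buyer}. We write $t_+=\max\{t,0\}$, and the supremum of an empty
set is zero.

\subsection{Buyer's Behavior}\label{SS:buyer}

A lottery awards the object with probability $q$ and charges the winner a
nonnegative, possibly random, price. A loser pays nothing. Let $p$ be the
expected payment and $z$ the essential supremum of the payment, so that
$p\le zq$. Type $(v,w)$ can afford the lottery if $z\le w$. Among the
lotteries she can afford, she picks one that maximizes $vq-p$.

Only the triple $(q,p,z)$ matters. Every triple with $0<p\le zq$ can be
realized with two prices: charge the winner $z$ with probability $p/(zq)$,
and nothing otherwise. A fixed price corresponds to $p=zq$.

\subsection{Seller's Problem}\label{SS:seller}

A direct mechanism is a pair of Borel functions $x\colon\R_+^2\to[0,1]$ and
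$s\colon\R_+^2\to\R_+$, which give the winning probability and the expected
payment of each report. All the mechanisms we consider satisfy budget
feasibility and individual rationality:
\begin{align}
  s(v,w)&\le w\,x(v,w), \tag{BF}\label{BF}\\
  s(v,w)&\le v\,x(v,w). \tag{IR}\label{IR}
\end{align}
The classes differ in the pairs of types for which they impose the
incentive constraint
\begin{equation}
  v\,x(v,w)-s(v,w)\ \ge\ v\,x(\tilde v,\tilde w)-s(\tilde v,\tilde w).
  \tag{IC}\label{IC}
\end{equation}
The fixed-price class $\M$ imposes \eqref{IC} whenever
$s(\tilde v,\tilde w)\le w\,x(\tilde v,\tilde w)$. The cash-bond class
$\N_{cb}$ imposes it whenever $\tilde w\le w$. Both classes are as in
\cite{CM}.

\begin{definition}\label{D:classes}
Let $\kappa\ge1$. A mechanism $(x,s)$ that satisfies \eqref{IR} belongs to
$\N_\kappa$ if there is a Borel function $z\colon\R_+^2\to\R_+$ with
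\begin{equation}\label{Eq:z}
  s(v,w)\le z(v,w)\,x(v,w)
  \qquad\text{and}\qquad
  z(v,w)\le\min\{w,\kappa v\}
\end{equation}
for all types, such that \eqref{IC} holds whenever
$z(\tilde v,\tilde w)\le w$. It belongs to the \emph{random-price class}
$\N_{rp}$ if this is so for $\kappa=1$ and some $z$ that vanishes wherever
$s$ does.
\end{definition}

By Section~\ref{SS:buyer}, $\N_{rp}$ consists exactly of the truthful
mechanisms with random prices that are ex-post individually rational and
ex-post budget feasible. For general $\kappa$, one can read $z$ as a
refundable bond, out of which the winner pays the fixed price $s/x$.

We have
\[
  \M\ \subseteq\ \N_{rp}\ \subseteq\ \N_1\ \subseteq\ \N_\kappa\
  \subseteq\ \N_{cb}.
\]
For the first inclusion take $z=s/x$, with $z=0$ where $x=0$. For the last,
note that $\tilde w\le w$ implies $z(\tilde v,\tilde w)\le w$.

The revenue of $\mu=(x,s)$ is $R(\mu;V,W)=\E[s(V,W)]$. We denote its
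supremum over a class $\N$ by $\Rev(V,W|\N)$, and we abbreviate
$\Rev(V,W|\M)$ to $\Rev(V,W)$.

\subsection{Measuring the Revenue Gaps}

Following \cite{CM}, the maximal value of relaxation of a class
$\N\supseteq\M$ over a family of buyers $\B$ is
\[
  \MVR(\N;\B)\ =\ \sup_{(V,W)\in\B}\frac{\Rev(V,W|\N)}{\Rev(V,W)} .
\]
For $H>1$, let $\B_H$ be the family of all buyers with values in $[1,H]^2$,
and let $\B_{H,\kappa}$ consist of those members of $\B_H$ that satisfy
$W\le\kappa V$. For these buyers the denominator lies between $1$ and $H$.

\subsection{Revenue from Fixed Prices}

We need two facts about $\M$. The first is a sufficient condition for a
schedule of payments to be collectable with fixed prices. For a nonnegative
Borel function $\sigma$ on $\R_+$, put
\[
  \|\sigma\|\ =\ \int_0^\infty\frac{\sigma(r)}{r^2}\,dr .
\]
For instance, the step function $c\,\one\{r\ge v\}$ has norm $c/v$. This is
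the winning probability that must be given up to collect $c$ from every
valuation above $v$.

\begin{lemma}\label{L:menu}
Let $\sigma\colon\R_+\to\R_+$ be nondecreasing, with $\|\sigma\|\le1$.
There is a mechanism $(x^*,s^*)\in\M$ such that
$s^*(v,w)\ge\min\{\sigma(v),p\}$ for all $v\ge0$, $w>0$ and $p\ge0$ that
satisfy
\begin{equation}\label{Eq:menu}
  \frac pw+\|(\sigma-p)_+\|\ \le\ 1 .
\end{equation}
\end{lemma}

\begin{proof}
For $p\ge0$, let $q(p)=1-\|(\sigma-p)_+\|$. This function is continuous and
concave, with values in $[0,1]$. Hence $\{p\ge0: p\le wq(p)\}$ is a compact
interval $[0,\bar p(w)]$, and $\bar p$ is nondecreasing. Condition
\eqref{Eq:menu} says that $p\le\bar p(w)$.

Let $v>0$ and $p<p'$. The function $(\sigma(r)-p)_+-(\sigma(r)-p')_+$ takes
values in $[0,p'-p]$. If $p'\le\sigma(v)$, it equals $p'-p$ for all
$r\ge v$, so $q(p')-q(p)\ge(p'-p)/v$. If $p\ge\sigma(v)$, it vanishes for
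all $r\le v$, so $q(p')-q(p)\le(p'-p)/v$. Thus $vq(p)-p$ is nondecreasing
up to $p=\sigma(v)$ and nonincreasing afterwards. This is also true for
$v=0$, since $\|\sigma\|<\infty$ forces $\sigma(0)=0$.

Define $s^*(v,w)=\min\{\sigma(v),\bar p(w)\}$ and $x^*=q(s^*)$. Each type
receives her favorite lottery among those $(q(p),p)$ with $p\le wq(p)$, and
her utility is at least $vq(0)\ge0$. Therefore $(x^*,s^*)\in\M$.
\end{proof}

The second fact is that, with fixed prices, the seller earns no more than
the monopoly revenue from the same buyer without a budget constraint.

\begin{lemma}\label{L:monopoly}
For every buyer, $\Rev(V,W)\le\sup_{r\ge0}\,r\,\Prob\{V\ge r\}$.
\end{lemma}

This is essentially the revenue monotonicity of \cite[Proposition~1]{CM}
combined with the result of Myerson \cite{Myerson}.
Appendix~\ref{A:monopoly} gives a direct proof that makes no assumption on
tie-breaking.

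\section{Revenue Gaps}\label{S:gaps}

\subsection{Gains from Random Prices}\label{SS:gains}

Three types are enough to show that Lemma~\ref{L:monopoly} fails once
prices may be random.

\begin{example}
The types $(1,1)$, $(5,5)$ and $(7,4)$ have probabilities $4/5$, $2/35$ and
$1/7$. By Lemma~\ref{L:monopoly}, $\Rev(V,W)\le1$. Offer three options:
\begin{itemize}
\item[(a)] the object with probability $1/2$, at price $1$;
\item[(b)] the object for sure, at price $5$ with probability $3/5$ and at
  price $0$ otherwise;
\item[(c)] the object for sure, at price $4$.
\end{itemize}
It is optimal for the three types to choose (a), (b) and (c), respectively.
The last type would prefer (b), whose expected price is $3$, but she cannot
afford it. No type ever pays more than her valuation or her budget, and
revenue is $8/7$. \hfill$\triangle$
\end{example}

Our main result determines how far this can be pushed. Recall that
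$\Lambda(t)$ is the positive solution of $\Lambda e^\Lambda=t$, and that
$\Lambda(t)=\ln t-\ln\ln t+o(1)$ as $t\to\infty$.

\begin{proposition}\label{P:main}
As $H\to\infty$,
\[
  \MVR(\N_{rp};\B_H)\ =\ \ln\ln H-\ln\ln\ln H+o(1).
\]
More generally, if $\kappa=\kappa(H)\ge1$ satisfies $\ln\kappa=o(\ln H)$,
then both $\MVR(\N_\kappa;\B_H)$ and $\MVR(\N_{cb};\B_{H,\kappa})$ equal
$\Lambda(\kappa\ln H)+o(1)$.
\end{proposition}

The proof rests on three lemmas. The first gives the lower bound, and the
other two give the upper bound.

\begin{lemma}\label{L:lower}
Let $\kappa\ge1$ and $0<\delta\le1/4$. Let $m_1,m_2,\ldots$ be a finite or
infinite sequence of positive numbers with sum one, and put
$q_k=m_1+\cdots+m_k$ and $\lambda_k=\kappa q_k/m_k$. There are a buyer with
$V\ge1$, $1\le W\le\kappa V$ and $\Rev(V,W)=1$, and a mechanism
$\nu\in\N_\kappa$, such that
\begin{equation}\label{Eq:lower}
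  R(\nu;V,W)\ \ge\ \sum_k m_k(1+\ln\lambda_k)-\gamma(\delta)
  \ \ge\ \ln\kappa+\sum_k m_k\ln\frac1{m_k}-\gamma(\delta),
\end{equation}
where $\gamma(\delta)=\delta-\ln(1-2\delta)$. If $\kappa=1$, then
$\nu\in\N_{rp}$. If the sequence has $N$ terms, then $V$ and $W$ are at
most $\delta^{1-N}\lambda_1\cdots\lambda_N$.
\end{lemma}

\begin{proof}
Note that $\lambda_k\ge\kappa\ge1$. Define disjoint \emph{blocks} of
valuations $[a_k,b_k]$ by
\[
  a_1=1,\qquad a_{k+1}=\lambda_ka_k/\delta,\qquad
  b_k=\max\{1,(1-2\delta)\lambda_k\}\,a_k .
\]

\smallskip\noindent\emph{Step 1: the menu.}
For each $k$ and each $r\in[a_k,b_k]$, the entry $(k,r)$ has winning
probability $q_k$, and its expected payment and bond are
\[
  p(k,r)=\sum_{j<k}m_ja_j+m_kr,
  \qquad
  z(k,r)=\kappa a_k\Bigl(1-\delta+\delta\,\frac{a_k}r\Bigr).
\]
Within block $k$, the bond is continuous and strictly decreasing in $r$,
with values in $((1-\delta)\kappa a_k,\kappa a_k]$. Since
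$a_j\le\delta a_k$ for $j<k$, every bond in block $k$ exceeds every bond in
the earlier blocks.

We claim that $p(k,r)\le q_kz(k,r)$. If $r=a_k$, then $p(k,r)\le q_ka_k$
and $z(k,r)=\kappa a_k$. Otherwise $r\le(1-2\delta)\lambda_ka_k$, and
\[
  p(k,r)\ \le\ \delta q_ka_k+(1-2\delta)\kappa q_ka_k
  \ \le\ (1-\delta)\kappa q_ka_k\ \le\ q_kz(k,r).
\]
Because $p(k,r)\ge q_k$, it also follows that $z(k,r)\ge1$.

\smallskip\noindent\emph{Step 2: the mechanism.}
Let $r_k(w)$ be the smallest $r\in[a_k,b_k]$ with $z(k,r)\le w$, and let
$r_k(w)=\infty$ if there is none. If $r_k(w)$ is finite, then $r_j(w)=a_j$
for all $j<k$. In that case the best affordable entry of block $k$ is
$(k,r_k(w))$, and it gives type $(v,w)$ the utility
\[
  \sum_{j\le k}m_j\bigl(v-r_j(w)\bigr).
\]
Let $\nu$ assign to $(v,w)$ the entry $(k,r_k(w))$ for the largest $k$ with
$r_k(w)\le v$. If there is no such $k$, it assigns $x=s=z=0$. Since
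$r_j(w)$ is nondecreasing in $j$, the assigned option is the best among the
affordable entries and the null option. Its bond is at most $w$, and at
most $\kappa v$ because $v\ge a_k$. Hence $\nu\in\N_\kappa$. All entries
have positive expected payments, so $\nu\in\N_{rp}$ when $\kappa=1$.

\smallskip\noindent\emph{Step 3: the buyer.}
Let $X$ satisfy $\Prob\{X\ge r\}=1/r$ for $r\ge1$. Let $V$ be the largest
point of $\bigcup_k[a_k,b_k]$ that does not exceed $X$, and let $W=z(k,V)$
when $V$ is in block $k$. Then $V\ge1$ and $1\le W\le\kappa V$. With $N$
blocks, both variables are at most
$\lambda_Na_N=\delta^{1-N}\lambda_1\cdots\lambda_N$. The posted price $1$
earns $1$, so $\Rev(V,W)=1$ by Lemma~\ref{L:monopoly}.

When $V$ is in block $k$, the buyer receives the entry $(k,V)$ and pays at
least $m_kV$. Since $b_k\le\delta a_{k+1}$,
\[
  \E\bigl[V\one\{a_k\le V\le b_k\}\bigr]
  \ \ge\ \ln\frac{b_k}{a_k}+b_k\Bigl(\frac1{b_k}-\frac1{a_{k+1}}\Bigr)
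  \ \ge\ 1+\ln\lambda_k-\gamma(\delta).
\]
Multiplying by $m_k$ and summing gives the first inequality in
\eqref{Eq:lower}. The second follows from
$\sum_km_k\ln q_k\ge\int_0^1\ln\theta\,d\theta=-1$.
\end{proof}

For the upper bound we keep only one consequence of incentive
compatibility. A type whose average price $p/q$ exceeds $\kappa v'$ can
afford the lottery of any type with valuation $v'$, and so must not prefer
it. Accordingly, call a set $F$ of triples
$(v,q,p)\in[1,H]\times[0,1]\times\R_+$ \emph{admissible} if $p\le vq$ for
each of its members and, for any two members $(v,q,p)$ and $(v',q',p')$,
\begin{equation}\label{Eq:admissible}
  p>\max\{p',\,\kappa v'q\}\quad\Longrightarrow\quad p-p'\le v(q-q').
\end{equation}
The \emph{envelope} of $F$ is the function
$S_F(r)=\sup\{p:(v,q,p)\in F,\ v\le r\}$.

\begin{lemma}\label{L:envelope}
Let $H>1$ and $K>\kappa\ge1$, and put $N=\lceil\ln H/\ln K\rceil$. Every
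admissible set $F$ satisfies
\begin{equation}\label{Eq:beta}
  \|S_F\|\ \le\ \beta\ :=\ \frac{K}{K-1}
  \Bigl(1+\int_0^1\ln(K+\kappa N\theta)\,d\theta\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $S=S_F$ and $Q(r)=\sup\{q:(v,q,p)\in F,\ v\le r\}$. Both functions
are nondecreasing, vanish on $[0,1)$ and are constant on $[H,\infty)$.
Moreover $S(r)\le rQ(r)$. In particular, $\|S\|$ is finite.

\smallskip\noindent\emph{Step 1.}
We show that, for $0\le r<v$,
\begin{equation}\label{Eq:key}
  S(v)>\kappa rQ(v)\quad\Longrightarrow\quad
  S(v)-S(r)\le v\bigl(Q(v)-Q(r)\bigr).
\end{equation}
The conclusion is clear if $S(v)=S(r)$. If no member of $F$ has valuation
at most $r$, it reduces to $S(v)\le vQ(v)$. Otherwise, take
$(v_1,q_1,p_1)\in F$ with $v_1\le v$ and $p_1>\max\{S(r),\kappa rQ(v)\}$,
and take any $(v',q',p')\in F$ with $v'\le r$. By \eqref{Eq:admissible},
\[
  0\ <\ p_1-S(r)\ \le\ p_1-p'\ \le\ v_1(q_1-q')\ \le\ v\bigl(Q(v)-q'\bigr).
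\]
Letting $p_1$ approach $S(v)$ and $q'$ approach $Q(r)$ proves
\eqref{Eq:key}.

\smallskip\noindent\emph{Step 2.}
We distribute $\|S\|$ over the levels $\theta\in(0,1)$ of winning
probability. For $v>0$, let
\[
  g(v)=\frac{S(v)-S(v/K)}{v},
  \qquad\text{and let}\qquad
  A_\theta=\{v>0:\ Q(v)-g(v)<\theta<Q(v)\}.
\]
We have $0\le g(v)\le Q(v)\le1$ and $A_\theta\subseteq[1,\infty)$. A change
of variables and Tonelli's theorem give
\begin{equation}\label{Eq:tonelli}
  \Bigl(1-\frac1K\Bigr)\|S\|\ =\ \int_0^\infty g(v)\,\frac{dv}v
  \ =\ \int_0^1\Bigl(\int_{A_\theta}\frac{dv}v\Bigr)d\theta .
\end{equation}

\smallskip\noindent\emph{Step 3.}
We bound the ratio between two points of $A_\theta$. Let
\[
  d(\theta)=\min\bigl\{Q(K^j)-\theta:\ j=1,\ldots,N,\ \ Q(K^j)>\theta\bigr\},
\]
with $d(\theta)=\infty$ if no $j$ qualifies. Suppose that
$r,v\in A_\theta$ and $v>Kr$. Since $S(r)\le S(v/K)$ and $Q(r)>\theta$,
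\[
  S(v)-S(r)\ \ge\ vg(v)\ >\ v\bigl(Q(v)-\theta\bigr)
  \ >\ v\bigl(Q(v)-Q(r)\bigr).
\]
The conclusion of \eqref{Eq:key} fails, and so its premise fails as well.
Thus $\kappa rQ(v)\ge S(v)>v(Q(v)-\theta)$, which means that
\[
  \frac vr\ <\ \kappa+\frac{\kappa\theta}{Q(v)-\theta}.
\]
The interval $(r,v)$ contains a power $K^j$ with $j\ge1$, and
$\theta<Q(r)\le Q(K^j)\le Q(v)$. Since $K^N\ge H$, we have
$Q(K^j)=Q(K^{\min\{j,N\}})$. Hence $Q(v)-\theta\ge d(\theta)$. We conclude
that any two points $r<v$ of $A_\theta$, whether or not $v>Kr$, satisfy
\[
  \frac vr\ \le\ K+\frac{\kappa\theta}{d(\theta)}
  \ \le\ (K+\kappa N\theta)\max\Bigl\{1,\frac1{Nd(\theta)}\Bigr\}.
\]

\smallskip\noindent\emph{Step 4.}
The inner integral in \eqref{Eq:tonelli} is at most the logarithm of the
last expression. Now $d(\theta)$ is the distance from $\theta$ to the next
of at most $N$ points, so
\[
  \int_0^1\ln\max\Bigl\{1,\frac1{Nd(\theta)}\Bigr\}\,d\theta
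  \ \le\ N\int_0^{1/N}\ln\frac1{Nt}\,dt\ =\ 1 .
\]
Substituting in \eqref{Eq:tonelli} yields \eqref{Eq:beta}.
\end{proof}

The next lemma turns this estimate into a fixed-price mechanism. The
guarantee holds type by type, so the mechanism does not depend on the
buyer's distribution.

\begin{lemma}\label{L:upper}
Let $D\subseteq[1,H]^2$. Suppose that $(x,s,z)$ satisfies \eqref{IR} and
\eqref{Eq:z} on $D$, and that \eqref{IC} holds for all pairs of types in
$D$ with $z(\tilde v,\tilde w)\le w$. With $\beta$ as in \eqref{Eq:beta},
there is a mechanism $(x^*,s^*)\in\M$ such that $s^*\ge s/\beta$ on $D$.
\end{lemma}

\begin{proof}
Let $F=\{(v,x(v,w),s(v,w)):(v,w)\in D\}$. Suppose that the triples
$(v,q,p)$ and $(v',q',p')$ come from the types $(v,w)$ and $(v',w')$, and
that $p>\kappa v'q$. Then $q>0$ and
\begin{equation}\label{Eq:afford}
  z(v',w')\ \le\ \kappa v'\ <\ p/q\ \le\ \min\{v,w\}.
\end{equation}
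Hence \eqref{IC} applies, and it gives $p-p'\le v(q-q')$. So $F$ is
admissible, and $S=S_F$ satisfies $\|S\|\le\beta$.

It remains to take budgets into account. Fix $(v_0,w_0)\in D$, with lottery
$(q_0,p_0)$, and let $\hat v=\min\{v_0,w_0\}$. Let $F_0$ consist of the
triple $(\hat v,q_0,p_0)$ and all members of $F$ whose payment exceeds
$p_0$. The set $F_0$ is also admissible. Indeed, $p_0\le\hat vq_0$. Also,
the new triple has the smallest payment, so it can enter
\eqref{Eq:admissible} only as $(v',q',p')$. There the argument above
applies, because $z(v_0,w_0)\le\min\{w_0,\kappa v_0\}\le\kappa\hat v$.

The envelope of $F_0$ equals $S$ wherever $S>p_0$, and it is at least $p_0$
on $[w_0,\infty)$. Therefore
$S_{F_0}(r)\ge p_0\one\{r\ge w_0\}+(S(r)-p_0)_+$ for all $r$, and
Lemma~\ref{L:envelope} gives
\[
  \frac{p_0}{w_0}+\|(S-p_0)_+\|\ \le\ \beta .
\]
Apply Lemma~\ref{L:menu} to $\sigma=S/\beta$. The last inequality is
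\eqref{Eq:menu} for $p=p_0/\beta$ and $w=w_0$. Since $S(v_0)\ge p_0$, we
obtain $s^*(v_0,w_0)\ge p_0/\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:main}]
Write $\Lambda=\Lambda(\kappa\ln H)$ and $n=(\ln H)/\Lambda$, so that
$\kappa n=e^\Lambda$. We have $\Lambda\to\infty$ and, for large $H$,
$\Lambda\le\ln(\kappa\ln H)=o(\ln H)$. Hence $n\to\infty$. Also
$\ln n\le\Lambda$, so $\ln\ln n=o(\Lambda)$.

For the lower bounds, apply Lemma~\ref{L:lower} with
\[
  \delta=\frac1{\ln n},\qquad
  N=\Bigl\lfloor\frac{\ln H}{\Lambda+\ln\ln n}\Bigr\rfloor,\qquad
  m_1=\cdots=m_N=\frac1N .
\]
For large $H$ we have $\delta\le1/4$ and $N\le n$, and moreover $N/n\to1$.
Since $\lambda_k=\kappa k\le e^\Lambda$, valuations and budgets are at most
$(e^\Lambda/\delta)^N\le H$. The buyer therefore belongs to
$\B_{H,\kappa}\subseteq\B_H$. By \eqref{Eq:lower}, the revenue ratio is at
least $\ln(\kappa N)-\gamma(\delta)=\Lambda-o(1)$. The mechanism belongs to
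$\N_\kappa\subseteq\N_{cb}$, and to $\N_{rp}$ when $\kappa=1$.

For the upper bounds, apply Lemma~\ref{L:upper}. For mechanisms in
$\N_\kappa$, and in $\N_{rp}\subseteq\N_1$, take $D=[1,H]^2$. For
mechanisms in $\N_{cb}$ and buyers in $\B_{H,\kappa}$, take
$D=\{(v,w)\in[1,H]^2:w\le\kappa v\}$ and $z(v,w)=w$. In each case the
revenue ratio is at most $\beta$. Choose $K=\kappa n/\ln n$. Then
$\ln K=\Lambda-\ln\ln n$, so the integer $N$ of Lemma~\ref{L:envelope}
satisfies $N/n\to1$, and $\eta:=K/(\kappa N)\to0$. Consequently
\[
  1+\int_0^1\ln(K+\kappa N\theta)\,d\theta
  \ =\ \ln(\kappa N)+1+\int_0^1\ln(\eta+\theta)\,d\theta
  \ =\ \Lambda+o(1).
\]
Finally, $K\ge e^\Lambda/\Lambda$ implies $\Lambda/(K-1)\to0$. Hence
$\beta=\Lambda+o(1)$. For $\kappa=1$, the expansion of $\Lambda(\ln H)$
gives the first statement of the proposition.
\end{proof}

\begin{remark}
The buyer in \cite{CM} also discards any lottery that might charge more
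than her valuation. With fixed prices this makes no difference. With random
prices it means that \eqref{IC} is imposed only when
$z(\tilde v,\tilde w)\le\min\{v,w\}$. The value of random prices over
$\B_H$ has the same expansion under this convention. The lower bound uses a
mechanism that meets our stronger constraints and, by \eqref{Eq:afford},
the upper bound uses only the weaker ones.
\end{remark}

Lemma~\ref{L:lower} also identifies the exact value of unrestricted cash
bonds, which is shown in \cite{CM} to be unbounded.

\begin{proposition}\label{P:cb}
For every $H>1$, $\MVR(\N_{cb};\B_H)=1+\ln H$.
\end{proposition}

\begin{proof}
Let $Z=\min\{V,W\}$. No mechanism in $\N_{cb}$ earns more than $\E[Z]$.
Posted prices belong to $\M$, so $r\,\Prob\{Z\ge r\}\le\Rev(V,W)$ for all
$r$. Thus
\[
  \E[Z]\ =\ 1+\int_1^H\Prob\{Z\ge r\}\,dr\ \le\ (1+\ln H)\Rev(V,W).
\]
For the converse, use the first inequality in \eqref{Eq:lower} with a
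single block and $\kappa=H$, and let $\delta\to0$.
\end{proof}

Without a bound on the support, a single buyer separates $\N_{rp}$ from
$\M$ by an infinite factor.

\begin{proposition}\label{P:infinite}
There is a buyer with $1\le W\le V$ for whom $\Rev(V,W)=1$, while some
mechanism in $\N_{rp}$ earns infinite expected revenue.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{L:lower} with $\kappa=1$, $\delta=1/4$ and $m_k$
proportional to $1/(k\ln^2(k+1))$. The series $\sum_km_k\ln(1/m_k)$
diverges.
\end{proof}

For this buyer, $r\,\Prob\{V\ge r\}\le1$ for all $r$. Lifting her budget
constraint would therefore reduce the seller's revenue from infinity to
one.

\subsection{No Gains under Affiliation}\label{SS:no-gains}

In the construction above, budgets rise from one block to the next but fall
within each block. We now show that all gains disappear when the dependence
is positive throughout. Let $G_v$ denote the conditional distribution of
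$W$ given $V=v$. An \emph{upper set} is a set $U\subseteq\R_+$ such that
$w\in U$ and $w'>w$ imply $w'\in U$.

\begin{definition}\label{D:HR}
The budget \emph{increases with the valuation in the hazard-rate order} if,
for some version of the conditional distributions and some Borel set $I$
with $\Prob\{V\in I\}=1$,
\begin{equation}
  G_v(U')\,G_{v'}(U)\ \le\ G_v(U)\,G_{v'}(U') \tag{HR}\label{HR}
\end{equation}
for all $v<v'$ in $I$ and all upper sets $U'\subseteq U$.
\end{definition}

We say that $(V,W)$ is \emph{affiliated} if it has a density $f$, with
respect to a product of two $\sigma$-finite measures, such that
$f(v,w')f(v',w)\le f(v,w)f(v',w')$ whenever $v\le v'$ and $w\le w'$. This
allows both discrete and continuous distributions, and it includes every
independent pair. Integrating the inequality over $w\in U\setminus U'$ and
$w'\in U'$ shows that affiliation implies \eqref{HR}.

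\begin{proposition}\label{P:affiliated}
Suppose that the budget increases with the valuation in the hazard-rate
order. For every $(x,s)\in\N_{cb}$ there is a mechanism $(x^*,s^*)\in\M$
such that
\[
  \int s^*(v,w)\,dG_v(w)\ \ge\ \int s(v,w)\,dG_v(w)
  \qquad\text{for all }v\in I .
\]
In particular, $\Rev(V,W|\N_{cb})=\Rev(V,W|\N_{rp})=\Rev(V,W)$ for every
such buyer, and hence for every affiliated buyer.
\end{proposition}

Fix $(x,s)\in\N_{cb}$, and let
\[
  \tau(w)=\sup\{s(v',w'):\ v'\ge0,\ w'\le w\}.
\]
This function is nondecreasing, and $s(v,w)\le\tau(w)\le w$. Call a
nondecreasing function $\sigma\colon\R_+\to\R_+$ \emph{collectable} if
\[
  \|\sigma\|\le1
  \qquad\text{and}\qquad
  \frac{\tau(w)}w+\bigl\|(\sigma-\tau(w))_+\bigr\|\le1
  \quad\text{for all }w>0 .
\]
If $\sigma$ is collectable, Lemma~\ref{L:menu} provides a mechanism in $\M$
that charges every type $(v,w)$ at least $\min\{\sigma(v),\tau(w)\}$. (For
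$w=0$ this minimum is zero.) We first show that the payments along a
monotone path are collectable.

\begin{lemma}\label{L:path}
If $0<v_1<\cdots<v_n$ and $0\le w_1\le\cdots\le w_n$, then the function
$\Sigma(r)=\max_i s(v_i,w_i)\one\{r\ge v_i\}$ is collectable.
\end{lemma}

\begin{proof}
Fix $w>0$ and put $p_0=\tau(w)$. Keep only those types on the path whose
payment exceeds both $p_0$ and all earlier payments on the path. If none
remains, the required inequality is just $\tau(w)\le w$. Otherwise, relabel
the remaining types $1,\ldots,k$, and denote their lotteries by
$(q_i,p_i)$. Then $p_0<p_1<\cdots<p_k$ and
\[
  \|(\Sigma-p_0)_+\|\ =\ \sum_{i=1}^k\frac{p_i-p_{i-1}}{v_i}.
\]
For $i\ge2$ we have $w_i\ge w_{i-1}$, so \eqref{IC} gives
$q_i-q_{i-1}\ge(p_i-p_{i-1})/v_i$.

Since $p_1>\tau(w)$, we must have $w_1>w$. Thus \eqref{IC} applies from
$(v_1,w_1)$ to every type with budget at most $w$. If $(q',p')$ is the
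lottery of such a type, then $q'\ge p'/w$ by \eqref{BF}, and so
$q_1\ge p'/w+(p_1-p')/v_1$. Letting $p'$ approach $p_0$ gives
$q_1\ge p_0/w+(p_1-p_0)/v_1$. Adding up, we obtain
\[
  \frac{p_0}w+\|(\Sigma-p_0)_+\|\ \le\ q_k\ \le\ 1 .
\]
The same argument with $p_0=0$, using $q_1\ge p_1/v_1$ from \eqref{IR},
gives $\|\Sigma\|\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:affiliated}]
We define the smallest schedule that recovers the required revenue from
every valuation, and then show that it is collectable.

\smallskip\noindent\emph{Step 1.}
Call a pair $(v,c)\in I\times\R_+$ \emph{short} if
\[
  \int\min\{c,\tau(w)\}\,dG_v(w)\ <\ \int s(v,w)\,dG_v(w).
\]
Since $s(v,w)\le\min\{v,\tau(w)\}$, a short pair has $c<v$. Hence
\[
  \sigma(r)=\sup\{c:\ (v,c)\text{ is short and }v\le r\}
\]
is finite and nondecreasing. For $v\in I$, no pair $(v,c)$ with
$c>\sigma(v)$ is short. Letting $c$ decrease to $\sigma(v)$ yields
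\[
  \int\min\{\sigma(v),\tau(w)\}\,dG_v(w)\ \ge\ \int s(v,w)\,dG_v(w).
\]
It therefore suffices to prove that $\sigma$ is collectable.

\smallskip\noindent\emph{Step 2.}
If there are no short pairs, then $\sigma=0$ and we are done. Otherwise,
for each rational $r$ with $\sigma(r)>0$, choose a sequence of short pairs
that approaches the supremum defining $\sigma(r)$. The supremum of the
countably many step functions $c\,\one\{\,\cdot\ge v\}$ obtained in this
way agrees with $\sigma$ at all rationals and hence, by monotonicity,
almost everywhere. By monotone convergence, it is enough to prove that
\[
  \sigma_0(r)=\max_{1\le i\le n}c_i\,\one\{r\ge v_i\}
\]
is collectable for any finite list of short pairs $(v_i,c_i)$. After
deleting redundant pairs, we may assume that $0<v_1<\cdots<v_n$ and
$c_1<\cdots<c_n$.

\smallskip\noindent\emph{Step 3.}
The sets $U_i=\{w:\tau(w)>c_i\}$ are upper sets, and
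$U_{i+1}\subseteq U_i$. The function $s(v_i,w)-\min\{c_i,\tau(w)\}$ has a
positive integral under $G_{v_i}$. It is nonpositive outside $U_i$ and
equals $s(v_i,w)-c_i$ on $U_i$. Therefore $G_{v_i}(U_i)>0$ and, if $W_i$ is
distributed as $G_{v_i}$ conditioned on $U_i$,
\begin{equation}\label{Eq:above}
  \E[s(v_i,W_i)]\ >\ c_i .
\end{equation}

We claim that $W_{i+1}$ first-order stochastically dominates $W_i$. Let $U$
be an upper set. If $U\supseteq U_{i+1}$, then $\Prob\{W_{i+1}\in U\}=1$.
Otherwise $U\subseteq U_{i+1}\subseteq U_i$, and \eqref{HR} gives
\[
  \Prob\{W_i\in U\}=\frac{G_{v_i}(U)}{G_{v_i}(U_i)}
  \le\frac{G_{v_{i+1}}(U)}{G_{v_{i+1}}(U_i)}
  \le\frac{G_{v_{i+1}}(U)}{G_{v_{i+1}}(U_{i+1})}
  =\Prob\{W_{i+1}\in U\}.
\]
This proves the claim. By evaluating the quantile functions at a common
uniform variable, we may thus assume that $W_1\le\cdots\le W_n$.

\smallskip\noindent\emph{Step 4.}
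By Lemma~\ref{L:path}, every realization of the random function
$\Sigma(r)=\max_is(v_i,W_i)\one\{r\ge v_i\}$ is collectable. By
\eqref{Eq:above}, $\sigma_0(r)\le\E[\Sigma(r)]$ for all $r$. Jensen's
inequality and Tonelli's theorem then give
\[
  \|(\sigma_0-p)_+\|\ \le\ \E\,\|(\Sigma-p)_+\|
  \qquad\text{for every }p\ge0 .
\]
Taking $p=0$ and $p=\tau(w)$ shows that $\sigma_0$ is collectable.
\end{proof}

\begin{remark}
Proposition~\ref{P:affiliated} also holds under the interim constraints of
\cite{CG}, with nonnegative payments. In that model \eqref{BF} is replaced
by $s(v,w)\le w$, and a report is affordable when
$s(\tilde v,\tilde w)\le w$. We still have $s(v,w)\le\tau(w)\le w$, and the
proof that $\|\sigma\|\le1$ makes no other use of \eqref{BF}. Offered the
menu constructed in Lemma~\ref{L:menu}, type $(v,w)$ now pays
$\min\{\sigma(v),w\}\ge\min\{\sigma(v),\tau(w)\}$.
\end{remark}

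The hazard-rate order was needed in Step 3 because it survives truncation
from below. First-order stochastic dominance does not, and it is not
enough.

\begin{proposition}\label{P:fosd}
Let $\B_{sd}$ be the family of buyers with finite support and positive
optimal revenue for whom $G_v$ increases with $v$ in the sense of
first-order stochastic dominance. Then $\MVR(\N_{rp};\B_{sd})=+\infty$.
\end{proposition}

\begin{proof}
Fix $B>0$. Apply Lemma~\ref{L:lower} with $\kappa=1$, $\delta=1/4$ and so
many equal masses that the bound in \eqref{Eq:lower} exceeds $2B$. Round
$V$ down, within its block and by a factor of at most two, to a finite
grid, and redefine $W=z(k,V)$ accordingly. The buyer still pays at least
$m_kV$ in block $k$. We obtain types $(v_i,w_i)$ with $v_1<\cdots<v_n$ and
probabilities $f_i>0$, from which $\nu\in\N_{rp}$ earns at least $B$. By
Lemma~\ref{L:monopoly}, every mechanism in $\M$ earns at most $1$ from
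them.

For $0<\epsilon<1$, let $C=\sum_{j=1}^n\epsilon^{-j}$, and define a new
buyer as follows. Her valuation is $v_i$ with probability proportional to
$f_i\epsilon^i$. Given $v_i$, her budget is $w_j$ with probability
$\epsilon^{-j}/C$ for each $j\le i$, and zero otherwise. Passing from $v_i$
to $v_{i+1}$ moves conditional probability from budget zero to budget
$w_{i+1}$, so this buyer belongs to $\B_{sd}$.

Types with budget zero pay nothing. Up to a common factor, the type
$(v_i,w_j)$ has weight $f_i\epsilon^{i-j}$, and the types with $j<i$ have
total weight at most $n\epsilon$. With these weights, $\nu$ earns at least
$B$, and every mechanism in $\M$ earns at most $1+n\epsilon v_n$. Now let
$\epsilon\to0$, and recall that $B$ is arbitrary.
\end{proof}

\section{Final Remarks}

With private budgets and ex-post constraints, giving each lottery a single
price is a substantive restriction. It costs nothing when valuation and
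budget are affiliated. Under arbitrary correlation on $[1,H]^2$ its
worst-case cost is a factor of $\ln\ln H-\ln\ln\ln H+o(1)$, and with
unbounded support the cost can be infinite. Our results also locate the
source of the larger gains from cash bonds. A cap of any fixed multiple of
the valuation reduces their maximal value from $1+\ln H$ to
$(1+o(1))\ln\ln H$.

Some questions remain open. Lemmas~\ref{L:lower} and~\ref{L:upper} give
explicit bounds for finite $H$, but we have not determined the exact value
of random prices for a given $H$. Nor does Proposition~\ref{P:main} cover
caps for which $\ln\kappa$ is proportional to $\ln H$. Finally, in an
auction the bids of rivals make a winner's price random even when the rules
are deterministic. It would be interesting to know how much of the gain
found here such an auction can capture.

\appendix

\section{The Monopoly Bound for Fixed Prices}\label{A:monopoly}

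\begin{proof}[Proof of Lemma~\ref{L:monopoly}]
Let $(x,s)\in\M$. Define $u(v)$ as the supremum of $vq-p$ over all
lotteries $(q,p)$ in the range of the mechanism, affordable or not. The
function $u$ is convex, nondecreasing and $1$-Lipschitz, and $u(0)=0$. Its
right derivative $u'$ is therefore the distribution function of a measure
$\pi$ on $\R_+$ with total mass at most one, and
\[
  vu'(v)-u(v)=\int_{[0,v]}r\,d\pi(r).
\]

We claim that $s(v,w)\le vu'(v)-u(v)$ for every type. Let $(q,p)$ be the
lottery of $(v,w)$. We may assume that $p>0$, so that $t=p/q$ satisfies
$0<t\le\min\{v,w\}$. Any lottery $(q',p')$ in the range of the mechanism
with $vq'-p'>vq-p$ must be unaffordable, that is, $p'>wq'\ge tq'$. Then
\[
  (v-t)q'\ >\ vq'-p'\ >\ (v-t)q,
\]
so $q'>q$ and $p'>tq=p$. Thus the supremum defining $u(v)$ can be
restricted to lotteries with $p'\ge p$. For such a lottery and any
$\lambda>1$,
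\[
  u(\lambda v)\ \ge\ \lambda vq'-p'\ \ge\ \lambda(vq'-p')+(\lambda-1)p .
\]
Taking the supremum gives $u(\lambda v)-u(v)\ge(\lambda-1)(u(v)+p)$.
Dividing by $\lambda-1$ and letting $\lambda$ decrease to $1$ proves the
claim.

Finally, by Tonelli's theorem,
\[
  \E[s(V,W)]\ \le\ \int r\,\Prob\{V\ge r\}\,d\pi(r)
  \ \le\ \sup_{r\ge0}\,r\,\Prob\{V\ge r\}. \qedhere
\]
\end{proof}

\end{document}
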